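# Count-Based Rewards Are Exactly the Limits of Aggregated Markovian Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that serves principals with different time preferences needs non-Markovian rewards. This paper determines which ones. In any finite Markov decision process, a utility is a uniform limit of sums of discounted Markovian objectives if and only if it is generated by a *count-based* reward, which depends on how often each state-action pair has occurred but not on their order. Exact aggregates are characterized by adding one axiom to expected utility: re-timing bounded trades must not create unbounded value. The most value that can be created this way equals the least total weight of a population that explains the preference. When preferences are given over all trajectory lotteries, the least number of principals is one more than the largest number of preference reversals under delay. Finally, with $d$ state-action pairs and effective horizon $H$, consulting $\Theta\big(\varepsilon^{-2}\log\binom{H+d}{d}\big)$ random principals is sufficient, and in the worst case necessary, to serve a population of any size to within $\varepsilon$.

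## 1 Introduction

The reward hypothesis has a precise form for a single principal. Expected utility and a stationarity axiom hold exactly when preferences come from a Markovian reward and a state-action dependent discount [12, 21, 23, 5]. For several principals, Pitis [22] showed that this form is lost. Pareto indifference forces the aggregate to be a weighted sum [15], and a sum of objectives with different discounts is generally not Markovian. He restored dynamic consistency by tracking one additional parameter per objective.

That result leaves the multi-principal reward hypothesis unstated. A designer learns that Markovian rewards are too few, but not what should replace them. Could any history dependence arise from a sufficiently diverse population? Can one tell from a preference alone whether it is an aggregate? And must an agent with a billion principals elicit and track a billion objectives?

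We answer these questions. The main results are two representation theorems, which do for aggregated preferences what de Finetti's theorem does for mixtures of i.i.d. processes. They describe the aggregates by axioms that never mention the principals.

Section 2 gives one non-Markovian reward that aggregation produces and one that it cannot approach. Section 3 states the representation theorems. Section 4 shows what a preference reveals about its population, and how many principals must be consulted. Section 5 discusses related work, and Section 6 concludes. Complete proofs are in Appendix B.

## 2 Motivation: The Tour Guide's Itinerary

Each day a guide takes Ann and Ben to the museum (`m`) or the beach (`b`). Ann receives reward 1 from `m` and 0 from `b`. She discounts the future by 0.4 after `m` and by 0.8 after `b`. Ben is her mirror image.

| Trajectory | Ann | Ben | Sum |
|---|---|---|---|
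| `m m m m` … | 1.67 | 0.00 | 1.67 |
| `b b b b` … | 0.00 | 1.67 | 1.67 |
| `m b m b` … | 1.47 | 1.18 | 2.65 |

Each traveler would like to do the same thing every day. Yet their summed objective pays $0.8^t\,2^{-n}$ on day $t$ for an activity already done $n$ times. Aggregation has produced a novelty bonus.

Now consider a client who pays 1 if, within the first three days, some beach day comes after some museum day. After the history `mb`, this client does not care what happens next. After `bm`, continuing with `bbb…` instead of `mmm…` is worth 1.

A Markovian traveler discounts this choice by $\gamma(\mathtt m)\gamma(\mathtt b)$ after either history. So every group of travelers values it equally in the two cases, and must misvalue one of the four trajectories by at least $1/4$. We will see that sensitivity to the order of the past is the only obstruction to approximating a continuous utility by a group.

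## 3 Characterization of Aggregated Preferences

**Notation** Let $X=\mathcal S\times\mathcal A$ be finite, with $d=|X|\ge2$. A trajectory is $\tau=x_0x_1\dots\in X^\infty$, and a history is a finite word $h$. The vector $N(h)\in\mathbb N^X$ counts the occurrences of each symbol in $h$, and $N_t=N(x_0\dots x_{t-1})$. We write $\gamma^n=\prod_x\gamma(x)^{n(x)}$, with $0^0=1$.

Let $\mathcal L$ be the set of all Borel probability measures, or *lotteries*, on $X^\infty$. The lottery $hp$ plays $h$ and then $p$. Given a transition function, the *domain* $\mathcal D\subseteq\mathcal L$ consists of the lotteries generated by all initial distributions and all randomized, history dependent policies. It is convex, since the transition function imposes only linear constraints. The *unrestricted domain* $\mathcal D=\mathcal L$ is the special case with one state and action set $X$.

### 3.1 Representing individual objectives

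**Axiom 1** (VNM). *The preference $\succ$ on $\mathcal D$ satisfies the von Neumann–Morgenstern axioms.*

Equivalently, $\succ$ is represented by a function $U:\mathcal D\to\mathbb R$ that is affine under finite mixtures, and $U$ is unique up to a positive affine transformation [20]. We state the remaining axioms through $U$. None depends on which representation is chosen.

A *trade* is a signed measure $z=c(p-q)$ with $c\ge0$ and $p,q\in\mathcal D$. Trades form a vector space $Z(\mathcal D)$, on which $U(z):=c\,(U(p)-U(q))$ is well defined and linear.

A *Markovian objective* is a bounded affine $V:\mathcal L\to\mathbb R$ such that

$$V(xp)=R(x)+\gamma(x)V(p)\qquad\text{for all }x\in X,\ p\in\mathcal L, \tag{1}$$

for some $R\in\mathbb R^X$ and $\gamma\in[0,1]^X$. This is the Bellman representation used in [21, 22]. (On $\mathcal L$, a discount above 1 would make a nonconstant $V$ unbounded.) We call $V$ *discounted* if $\max_x\gamma(x)<1$. Unrolling (1) then gives $V(p)=\mathbb E_p\sum_t\gamma^{N_t}R(x_t)$. Every Markovian objective satisfies

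$$V(hz)=\gamma^{N(h)}V(z)\qquad\text{for all trades }z. \tag{2}$$

By Harsanyi's theorem [15], a VNM preference is Pareto indifferent with respect to $V_1,\dots,V_n$ exactly when $U=c+\sum_iw_iV_i$. The weights can be absorbed into the rewards, so we study sums.

### 3.2 Approximate aggregation

Call a history $h$ followed by a state $s$ *feasible* if it has positive probability under some lottery in $\mathcal D$. If $p,q\in\mathcal D$ start in $s$, then $h(p-q)\in Z(\mathcal D)$. To see this, take two policies that differ only after $hs$, and divide their difference by the probability of $hs$.

**Axiom 2** (Continuity at infinity). *For every $\varepsilon>0$ there is a $t$ such that $|U(p)-U(q)|\le\varepsilon$ whenever $p$ and $q$ have the same law on the first $t$ steps.*

**Axiom 3** (Exchangeable past). *If $hs$ and $h's$ are feasible, $N(h)=N(h')$, and $p,q\in\mathcal D$ start in $s$, then $U(h(p-q))=U(h'(p-q))$.*

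On the unrestricted domain, Axiom 3 is indifference between $\frac12hp+\frac12h'q$ and $\frac12hq+\frac12h'p$. The agent may strictly prefer $h$ to its rearrangement $h'$. It must only attach the same value to improving what comes next.

**Theorem 1** (Count representation). *Let $G\subseteq(0,1)^X$ be any nonempty open set. Under Axiom 1, the following are equivalent on every domain $\mathcal D$.*

*(a) Axioms 2 and 3 hold.*

*(b) There is a count-based reward $\rho:\mathbb N^X\times X\to\mathbb R$ such that, uniformly in $p\in\mathcal D$,*

$$U(p)=\lim_{t\to\infty}\mathbb E_p\sum_{k<t}\rho(N_k,x_k).$$

*(c) $U$ is a uniform limit of finite sums of discounted objectives.*

*(d) $U$ is a uniform limit of finite sums of discounted objectives whose discount functions all lie in $G$.*

*Sketch of Proof.* Take $\rho$ to be the advantage of an action over a fixed default. By Axiom 3 it depends on the past only through counts. A discounted objective is a power series in $\gamma$ whose coefficients are the elementary count-based utilities, and an open set of values of $\gamma$ determines every coefficient. See Appendix B.1.

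**Remark 3.2.1** By (d), an arbitrarily small range of disagreement about discount functions already generates the whole class.

**Remark 3.2.2** If $U$ depends only on the first $t$ steps, no limit is needed. The same proof, with polynomials in place of power series, shows that Axiom 3 holds exactly when $U$ is a finite sum of $t$-step discounted returns.

### 3.3 Exact aggregation

The sums in Theorem 1 may involve huge rewards that nearly cancel. We now ask when $U$ is *equal* to the aggregate of a population with finite total weight.

Let $\Theta$ be the set of triples $(V,R,\gamma)$ satisfying (1) with $0\le V\le1$. It is compact in the topology of pointwise convergence. A *population* is a finite nonnegative Radon measure $\mu$ on $\Theta$, and its *stake* is its total mass. It *represents* $U$ if, for some constant $c$,

$$U(p)=c+\int V(p)\,d\mu\qquad\text{for all }p\in\mathcal D.$$

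Every finite Harsanyi aggregate has this form after shifting and rescaling its terms, whatever the signs of its weights.

For trades $z,z'$ and a symbol $x$, define the *time mixture*

$$z\oplus_xz':=z'+xz-xz'.$$

This takes $z'$ without delay, and exchanges $z'$ for $z$ at delay $x$. By (2), a Markovian principal values it at $\gamma(x)V(z)+(1-\gamma(x))V(z')$. Principals disagree about the proportions, but each regards it as an average of $z$ and $z'$. So none of them can gain from nesting the operation. Put

$$B_0=\{p-q:p,q\in\mathcal L\},\qquad B_{k+1}=\operatorname{conv}\{z\oplus_xz':z,z'\in B_k,\ x\in X\},\qquad B=\bigcup_kB_k .$$

**Axiom 4** (No time pump). $\ \sigma(U):=\sup\{U(z):z\in B\cap Z(\mathcal D)\}<\infty$.

**Theorem 2** (Population representation). *Under Axiom 1, on every domain, some population represents $U$ if and only if Axiom 4 holds. In that case the least stake of a representing population is attained and equals $\sigma(U)$.*

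*On the unrestricted domain, Axioms 2 and 4 hold together if and only if $U$ is represented by a population of discounted objectives.*

*Sketch of Proof.* The two arguments of a time mixture can be optimized separately. Hence $\sigma$ is additive when a utility is split into its value at delay $x$ and the remainder. An extreme point of the unit ball of $\sigma$ admits no proper splitting, so delay can only rescale it, which is equation (1). The Krein–Milman theorem supplies the population. See Appendix B.2.

The closest earlier results concern a common scalar utility stream and constant discount factors. There Chambers and Echenique [8] axiomatize averages of exponential discounting, and the underlying tool is Hausdorff's moment theorem [16]. Axiom 4 is an analogue of Hausdorff's bounded variation condition for delay operators that do not commute.

**Remark 3.3.1** Axiom 4 says nothing about rearranging histories. Nevertheless it implies Axiom 3, by Theorem 2 and (2). An agent whose valuation of future trades depends on the order of the past can be pumped without bound.

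**Remark 3.3.2** The converse fails. On the unrestricted domain, let $U(p)=\Pr_p(x_1=a)$, which rewards only the second step and is count-based. For $b\neq a$, let $z=b^\infty-ab^\infty$. Apply $z'\mapsto0\oplus_bz'=z'-bz'$ to it $k$ times. The result lies in $B_k$ and has value $k$.

**Remark 3.3.3** Standard exploration bonuses are exact aggregates. Fix $\beta<1$. Let principal $(x,g)$ receive reward 1 at $x$ only, and discount by $\beta g$ at $x$ and by $\beta$ elsewhere. Summing over $x$ and integrating over uniform $g\in[0,1]$ gives the reward $\beta^t/(1+N_t(x_t))$, as in [19]. The density $(\pi\ln(1/g))^{-1/2}$ gives $\beta^t/\sqrt{1+N_t(x_t)}$, as in [25].

## 4 Recovering and Serving a Population

### 4.1 Identification Result

Write $U_h(p)=U(hp)$. For a distribution $\lambda$ on $X$, let $L_\lambda z=\sum_x\lambda(x)\,xz$, which delays a trade by one random step. The *reversal number* of $U$ is the supremum, over $\lambda,p,q$, of the number of sign changes in the sequence

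$$U\big(L_\lambda^k(p-q)\big),\qquad k=0,1,2,\dots,$$

ignoring zeros. It counts how often a strict preference can flip as the choice is postponed.

**Theorem 3** (Identification). *Let $U$ be nonconstant and satisfy Axioms 1 and 4 on the unrestricted domain.*

*(a) The least number of Markovian objectives that sum to $U$ is one plus its reversal number. One is infinite exactly when the other is.*

*(b) All least-stake populations induce the same measure $\nu$ on discount functions. It is determined by $\int\gamma^{N(h)}d\nu=\sigma(U_h)$ for all $h$.*

*Sketch of Proof.* A sum of $n$ exponentials changes sign at most $n-1$ times, while $n$ distinct discount functions allow every sign pattern of length $n$. For (b), a least-stake population remains least-stake after its weights are discounted. See Appendix B.3.

On this domain, the impossibility of [22] corresponds to the first nontrivial case of (a), in which two time preferences force one reversal.

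**Remark 4.1** Pitis [22, Remark 4.1] leaves open how to choose the aggregate discount. Part (b) gives a choice that depends only on $\succ$, and not on how individual utilities are scaled. If continuation utilities are normalized to have the same stake after every history, then, wherever $\sigma(U_h)>0$,

$$\gamma_\Sigma(h,x)=\frac{\sigma(U_{hx})}{\sigma(U_h)}=\frac{\int\gamma(x)\,\gamma^{N(h)}\,d\nu}{\int\gamma^{N(h)}\,d\nu}.$$

Whether to adopt this normalization remains a normative question.

### 4.2 A Universal State Space Expansion

The expansion in [22] grows with the population. It can be replaced by $d$ counters that are the same for every population.

**Corollary 1.** *For every policy and initial distribution, some policy that depends only on $(s_t,N_t)$ gives every discounted objective the same value. On the unrestricted domain, there is a sum of two discounted objectives whose preferences after $h$ and $h'$ coincide only if $N(h)=N(h')$.*

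The proof is in Appendix B.4. The first claim does not use Axiom 1. Counts therefore also suffice for egalitarian, Nash, and all other welfare functions of the individual values. The second claim shows that no coarser statistic determines all aggregated preferences.

### 4.3 How Many Principals Must Be Consulted

For an integer $H\ge1$, let $\Theta_H\subseteq\Theta$ contain the objectives with $\gamma(x)\le1-1/H$ for all $x$. Let $\mu$ be a probability measure on $\Theta_H$, and let $U=\int V\,d\mu$. A *panel* is an i.i.d. sample $V_1,\dots,V_m$ from $\mu$. Let $\mu_p$ and $\hat\mu_p$ be the distributions of $V(p)$ in the population and in the panel, and let $W_1$ be the Wasserstein distance. Put

$$D=\log_2\binom{H+d}{d}.$$

**Theorem 4** (Panel size). *There are absolute constants $C,c>0$ such that the following hold for all $d\ge2$ and $H,m\ge1$.*

*(a) For every $\mu$,*

$$\mathbb E\,\sup_{p\in\mathcal L}W_1(\mu_p,\hat\mu_p)\le C\sqrt{D/m}.$$

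*In particular, on every domain, maximizing the panel's mean value loses at most $2C\sqrt{D/m}$ of $U$ in expectation.*

*(b) For every randomized rule that sees the panel's objectives and chooses $\hat p\in\mathcal L$, some finitely supported $\mu$ has*

$$\sup_pU(p)-\mathbb E\,U(\hat p)\ge c\min\{1,\sqrt{D/m}\}.$$

*Sketch of Proof.* View discounting as random termination. Grouping the occurrences of each symbol into geometrically growing batches barely changes any principal's value. A batched trajectory is a decision list, whose VC dimension is at most the number of batches, and chaining gives (a). For (b), we build $\Omega(D)$ types of principal, each sensitive to one bit of the action at one time scale. See Appendices B.5 and B.6.

**Remark 4.3** The quantity $D$ is the number of bits needed to store the counts of a history of length at most $H$. With a shared discount function, Hoeffding's inequality shows that $O(\varepsilon^{-2}\log d)$ principals suffice. For arbitrary bounded utilities of $H$ steps, it gives $O(\varepsilon^{-2}H\log d)$. Diverse time preferences lie between these cases: for $H\ge2d$, the required panel size is $\Theta(\varepsilon^{-2}d\log(H/d))$.

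## 5 Discussion and Related Work

**Reward Axiomatics** The Markovian case is characterized in [12, 21, 23, 5], and its lexicographic extension in [24]. Abel et al. [1] exhibit tasks that Markovian rewards cannot express. Theorems 1 and 2 identify how much expressive power aggregation adds. It reaches novelty and satiation, but not the sequenced task of Section 2, which a small reward machine [26] expresses easily.

**Multiple Discounts** Impossibility results for consumption streams appear in [28]. Feinberg and Shwartz [13] and Bahmani et al. [3] study optimal policies for constant discounts, where a clock is sufficient memory. Chatterjee et al. [9] study verification with discounts that vary by state and objective. These works start from given objectives, whereas we ask which preferences have such a decomposition. Fedus et al. [14] use mixtures of exponentials to implement hyperbolic discounting, and Remark 3.3.3 is a state-dependent version of that idea.

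**Exchangeability** The extreme point method in Theorem 2 follows Hewitt and Savage's treatment of de Finetti's theorem [18]. That norm-additive splittings force commutativity is familiar from the structure theory of Banach spaces [2]. Restricting a utility by counting preference switches goes back to Bell [4].

**Sortition** Panel sizes have been studied for metric social choice [7], and for budgeting and facility location [6]. We take the Wasserstein notion of representativeness from [6]. In Theorem 4 the alternatives are all policies in all environments on $X$.

## 6 Conclusion and Future Work

Up to uniform limits, the rewards needed to serve principals with discounted Markovian objectives are the count-based ones. The exact aggregates of Markovian objectives are the preferences that admit no time pump. An agent can serve a population of discounted objectives by keeping $d$ counters, and can act near-optimally after consulting a panel whose size is independent of the population's.

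These results concern representation and information, and make no claim about efficient planning. Theorem 3 and the lower bound in Theorem 4 use the unrestricted domain, and it would be useful to have versions that adapt to a given transition function. It also remains to find how many pairwise comparisons are needed when panel members cannot report their objectives directly.

## A Notation Glossary

| Symbol | Meaning |
|---|---|
| $X$, $d$ | state-action pairs and their number |
| $N(h)$, $N_t$ | count vectors |
| $\mathcal L$, $\mathcal D$, $Z(\mathcal D)$ | all lotteries, feasible lotteries, feasible trades |
| $L_x$, $L_\lambda$ | the delay $z\mapsto xz$, and its average under $\lambda$ |
| $B$, $\sigma(U)$ | nested time mixtures, and the supremum of their values |
| $\Theta$, $\Theta_H$ | objectives with values in $[0,1]$, and those with $\gamma\le1-1/H$ |
| $D$ | $\log_2\binom{H+d}{d}$ |

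## B Proofs

### B.1 Proof of Theorem 1

*(a) ⇒ (b).* Fix a default action. Let $o_s\in\mathcal D$ start in $s$ and always play the default. Let $o_{sa}$ start in $s$, play $a$, and then always play the default. For feasible $hs$, define

$$\rho(N(h),(s,a))=U\big(h(o_{sa}-o_s)\big)+\mathbf 1[h\text{ is empty}]\,U(o_s).$$

This is well defined by Axiom 3. Set $\rho=0$ elsewhere.

Given $p\in\mathcal D$, let $p^t\in\mathcal D$ have the same initial distribution, follow the policy of $p$ for $t$ steps, and then play the default. Then $p^0=\sum_s\Pr_p(s_0=s)\,o_s$, and

$$p^{t+1}-p^t=\sum_{|h|=t}\ \sum_{s,a}\Pr\nolimits_p\big(x_0\dots x_t=h(s,a)\big)\;h(o_{sa}-o_s).$$

These sums are finite. Applying $U$ and telescoping gives $U(p^t)=\mathbb E_p\sum_{k<t}\rho(N_k,x_k)$ for $t\ge1$. By Axiom 2, $U(p^t)\to U(p)$ uniformly.

*(b) ⇒ (d).* Work in the Banach space of bounded functions on $\mathcal D$. For a count vector $n$ with total $|n|$, let

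$$F_{n,x}(p)=\Pr\nolimits_p(N_{|n|}=n,\ x_{|n|}=x).$$

The discounted objective with discount $\gamma$ and reward $\mathbf 1_x$ is $V_{\gamma,x}=\sum_n\gamma^nF_{n,x}$. This series converges in norm, because $\|F_{n,x}\|_\infty\le1$ and $\sum_n\gamma^n<\infty$.

Let $E$ be the closed span of $\{V_{\gamma,x}:\gamma\in G,\ x\in X\}$, and let $\psi$ be a continuous linear functional vanishing on $E$. The power series $\sum_n\gamma^n\psi(F_{n,x})$ has bounded coefficients, so it is analytic on $(-1,1)^X$. It vanishes on $G$, so all its coefficients vanish. By Hahn–Banach, every $F_{n,x}$ lies in $E$.

The partial sums in (b) are finite combinations of the $F_{n,x}$, so $U\in E$. Each real multiple of $V_{\gamma,x}$ is itself a discounted objective, which gives (d).

*(d) ⇒ (c)* is immediate.

*(c) ⇒ (a).* A discounted objective satisfies Axiom 2 because its tail decays geometrically, and Axiom 3 by (2). Both properties are preserved by finite sums and uniform limits. ∎

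### B.2 Proof of Theorem 2

*Necessity.* Each $V$ in $\Theta$ satisfies $|V|\le1$ on $B_0$. It values a time mixture at a convex combination of the values of its arguments, so by induction $|V|\le1$ on $B$. Thus $\sigma(U)\le\mu(\Theta)$ for every representing $\mu$.

*Sufficiency.* If $\sigma(U)=0$, then $U$ is constant and $\mu=0$ works. Otherwise rescale so that $\sigma(U)=1$.

Since $z\oplus_xz=z$, the sets $B_k$ increase. Each is convex and symmetric, and $B_0$ absorbs $Z(\mathcal L)$. So the gauge $\kappa(z)=\inf\{c>0:z\in cB\}$ is a seminorm on $Z(\mathcal L)$, and $|U|\le\kappa$ on the subspace $Z(\mathcal D)$. By Hahn–Banach, $U$ extends from $Z(\mathcal D)$ to a nonzero member of

$$K=\{\varphi:Z(\mathcal L)\to\mathbb R\text{ linear}:\ \|\varphi\|\le1\},\qquad\|\varphi\|:=\sup_{z\in B}\varphi(z).$$

Here $\|\cdot\|$ is a norm where finite, because $B$ is symmetric and absorbing. The set $K$ is convex, and by Tychonoff's theorem it is compact under pointwise convergence.

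Fix $\varphi\in K$ and $x\in X$. For any $z,z'\in B$ we have $z\oplus_xz'\in B$, and hence

$$(\varphi L_x)(z)+(\varphi-\varphi L_x)(z')=\varphi(z\oplus_xz')\le\|\varphi\|.$$

Take suprema over $z$ and $z'$ separately. With the triangle inequality, this gives

$$\|\varphi L_x\|+\|\varphi-\varphi L_x\|=\|\varphi\|. \tag{3}$$

Now let $\varphi$ be an extreme point of $K$, so that $\|\varphi\|=1$. Put $\gamma(x)=\|\varphi L_x\|\in[0,1]$. If $0<\gamma(x)<1$, then by (3),

$$\varphi=\gamma(x)\,\frac{\varphi L_x}{\gamma(x)}+(1-\gamma(x))\,\frac{\varphi-\varphi L_x}{1-\gamma(x)}$$

is a convex combination of members of $K$. Extremality gives $\varphi L_x=\gamma(x)\varphi$. If $\gamma(x)\in\{0,1\}$, one term of (3) vanishes and the same identity holds.

Fix $o\in\mathcal L$ and set $V(p)=\varphi(p-o)-\inf_q\varphi(q-o)$. This function is affine and agrees with $\varphi$ on trades. It takes values in $[0,1]$, because $\varphi\le1$ on $B_0$. Moreover,

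$$V(xp)-V(xq)=\gamma(x)\,(V(p)-V(q)),$$

so $R(x):=V(xp)-\gamma(x)V(p)$ does not depend on $p$. Every extreme point of $K$ therefore comes from a member of $\Theta$.

The Radon probability measures on $\Theta$ form a weak-* compact convex set. The map sending $\mu$ to the functional $z\mapsto\int V(z)\,d\mu$ is affine and continuous. Its image is thus compact and convex, and it contains the extreme points of $K$. By Krein–Milman it contains $K$. So a population of stake 1 agrees with $U$ on $Z(\mathcal D)$, and hence represents $U$.

*Discounted populations.* Let $\mathcal D=\mathcal L$, let $\mu$ represent $U$, and assume Axiom 2. For each $x$ and $z$, dominated convergence gives

$$0=\lim_tU(x^tz)=\lim_t\int\gamma(x)^tV(z)\,d\mu=\int_{\{\gamma(x)=1\}}V(z)\,d\mu .$$

Deleting the principals with $\gamma(x)=1$ therefore changes the aggregate only by a constant. Do this for each $x$ in turn.

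Conversely, suppose $\mu$ is concentrated on discounted objectives, and $p,q$ agree on the first $t$ steps. Then $|U(p)-U(q)|\le\int(\max_x\gamma(x))^t\,d\mu$, which tends to 0. ∎

### B.3 Proof of Theorem 3

*(a)* Suppose $U$ is a sum of $n$ objectives. Then $U(L_\lambda^kz)=\sum_iV_i(z)\langle\lambda,\gamma_i\rangle^k$. By Rolle's theorem, a nonzero exponential sum with $j$ distinct positive bases has at most $j-1$ real zeros. Zero bases affect only the term $k=0$, and together add at most one sign change. So the reversal number is at most $n-1$.

For the other direction, let $\mu$ represent $U$. For each trade $z$, define a signed measure on $[0,1]^X$ by

$$m_z(A)=\int_{\{\gamma\in A\}}V(z)\,d\mu .$$

Let $\Lambda$ be the union of the supports of these measures. If $\Lambda$ is finite, then up to a constant $U$ is the sum of the $|\Lambda|$ Markovian objectives $\int_{\{\gamma=g\}}V\,d\mu$, for $g\in\Lambda$. The constant can be added to one of them. It remains to show that any $n$ distinct points of $\Lambda$ force $n-1$ reversals.

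Choose $\lambda$ outside finitely many hyperplanes, so that $\langle\lambda,\cdot\rangle$ separates these points. Suppose a polynomial $f$ of degree less than $n$ satisfies $U(f(L_\lambda)z)=0$ for all $z$. Replacing $z$ by $hz$ gives

$$\int f(\langle\lambda,\gamma\rangle)\,\gamma^{N(h)}\,dm_z=0\qquad\text{for all }h,z.$$

Polynomials are dense in $C([0,1]^X)$, so $f(\langle\lambda,\gamma\rangle)$ vanishes on $\Lambda$. Then $f$ has $n$ distinct roots, and so $f=0$.

The functionals $UL_\lambda^k$, for $0\le k<n$, are therefore linearly independent. Hence some trade satisfies $U(L_\lambda^kz)=(-1)^k$ for all $k<n$.

*(b)* Let $\mu$ have least stake. By (2), the population $\gamma(x)\mu$ represents $U_x$, and $(1-\gamma(x))\mu$ represents $U-U_x$. Subadditivity of $\sigma$ and Theorem 2 give

$$\mu(\Theta)=\sigma(U)\le\sigma(U_x)+\sigma(U-U_x)\le\int\gamma(x)\,d\mu+\int(1-\gamma(x))\,d\mu=\mu(\Theta).$$

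So $\gamma(x)\mu$ has least stake for $U_x$. By induction, $\sigma(U_h)=\int\gamma^{N(h)}d\mu$ for all $h$. A finite measure on $[0,1]^X$ is determined by its moments. ∎

### B.4 Proof of Corollary 1

We apply the argument of Derman and Strauch [10] to the augmented state. Given $p\in\mathcal D$, keep its initial distribution. At $(s,n)$, play $a$ with probability $\Pr_p(a_t=a\mid s_t=s,\ N_t=n)$, where $t=|n|$. The law of $(s_{t+1},N_{t+1})$ depends only on the law of $(N_t,x_t)$. By induction, $(N_t,x_t)$ has the same law under both policies for every $t$. These laws determine every discounted value.

For the second claim, take nonconstant discounted objectives $V_1,V_2$ with positive discounts, such that the numbers $\ln(\gamma_1(x)/\gamma_2(x))$ are linearly independent over $\mathbb Q$. On trades, $V_1$ and $V_2$ are eigenfunctionals of $L_x$ with different eigenvalues, so they are linearly independent. After $h$, the preference of their sum is represented by

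$$\big(\gamma_1^{N(h)}/\gamma_2^{N(h)}\big)\,V_1+V_2.$$

Different count vectors give different coefficients, and hence different preferences. ∎

### B.5 Proof of Theorem 4(a)

Below, $C$ denotes an absolute constant that may change between occurrences. We use two standard facts.

**(F1)** [11, 17] For any probability measure $Q$ and $\delta\le1/2$, a class of $\{0,1\}$-valued functions of VC dimension at most $M\ge1$ contains a $\delta$-net in $L^2(Q)$ of size at most $(2/\delta)^{CM}$.

**(F2)** [27, Section 2.14] Suppose a uniformly separable class of $[-1,1]$-valued functions has $\delta$-nets in $L^2(Q)$ of size at most $\mathcal N(\delta)$, for all finitely supported $Q$. Then the expected supremum deviation of $m$-sample means from true means is at most

$$Cm^{-1/2}\int_0^1\sqrt{1+\ln\mathcal N(\delta)}\,d\delta.$$

By Kantorovich duality, $W_1$ is the largest difference of means over 1-Lipschitz functions $f:[0,1]\to\mathbb R$ with $f(0)=0$. We first bound the class of maps $V\mapsto V(\tau)$ on $\Theta_H$, indexed by trajectories, and then pass to lotteries and to $f$. All these classes consist of continuous functions on the compact metrizable space $\Theta_H$, so they are uniformly separable.

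Fix an integer $r\ge2$. Put $\delta=1/r$, $k=\lceil\ln r\rceil$ and $t=kH$.

*Step 1: Random termination.* Let $u(x)=V(x^\infty)\in[0,1]$, so that $R(x)=(1-\gamma(x))u(x)$. Draw independent thresholds $K_x\ge1$ with $\Pr(K_x>n)=\gamma(x)^n$, and independent bits $Y_x$ with mean $u(x)$. Say that the $K_x$-th occurrence of $x$ *fires*.

The payoff of a word is $Y_x$ if its first firing symbol is $x$, and 0 if nothing fires. The first firing is at position $i$ with probability $\gamma^{N_i}(1-\gamma(x_i))$. So the expected payoff of $\tau$ is $V(\tau)$.

Let $w$ be the first $t$ symbols of $\tau$, and write $V(w)$ for its expected payoff. Then

$$|V(\tau)-V(w)|\le(1-1/H)^t\le\delta.$$

*Step 2: Batching.* Define $n_0=0$ and $n_{j+1}=n_j+\lfloor n_j/r\rfloor+1$. The $j$-th *batch* of $x$ consists of its occurrences numbered $n_j+1,\dots,n_{j+1}$, as far as these exist in $w$. Form $w'$ by writing each batch contiguously, ordering the batches by their first positions in $w$. We claim that

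$$|V(w)-V(w')|\le\delta\qquad\text{for every }V\in\Theta_H. \tag{4}$$

Use the same thresholds and bits for both words. If nothing fires in $w$, nothing fires in $w'$. Write $\Gamma_i=\gamma^{N_i}$, and condition on the first firing in $w$ being at position $i$, with symbol $x$. This event has probability $\Gamma_i-\Gamma_{i+1}$.

Another symbol $y$ can fire first in $w'$ only if the batch containing its threshold began before position $i$ in $w$. If this is batch $j$, then $n_j+1\le N_i(y)$, and so

$$K_y\le n_{j+1}\le N_i(y)+\lfloor N_i(y)/r\rfloor.$$

For $y\ne x$, the conditioning says only that $K_y>N_i(y)$. By independence and memorylessness, the conditional probability that no such $y$ exists is at least

$$\prod_{y\ne x}\gamma(y)^{\lfloor N_i(y)/r\rfloor}\ge\Gamma_i^{1/r}.$$

So the two payoffs differ with probability at most

$$\sum_{i<t}(\Gamma_i-\Gamma_{i+1})\big(1-\Gamma_i^{1/r}\big)\le\int_0^1\big(1-g^{1/r}\big)\,dg=\frac1{r+1}.$$

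This proves (4).

*Step 3: Counting batches.* We have $n_{j+1}+1\ge(1+1/r)(n_j+1)$, so $n_j+1\ge2^{j/r}$. A symbol that occurs $n\ge1$ times therefore has at most $1+r\log_2n\le2r\log_2(1+n)$ batches. Also,

$$\Big(1+\frac td\Big)^d\le\binom{t+d}{d}=\prod_{i=1}^d\Big(1+\frac{kH}i\Big)\le\prod_{i=1}^d\Big(1+\frac Hi\Big)^k=2^{kD}.$$

By concavity of the logarithm, $w$ has at most $2rd\log_2(1+t/d)\le2rkD$ batches. The same display shows that $N(w)$ takes at most $2^{kD}$ values.

*Step 4: Covering.* Fix $N(w)$. The batches then form a fixed set of $M\le2rkD$ items, and $w'$ is an ordering of them. For a batch $b$ of the symbol $x$, let $\xi_b=2Y_x-1$ if $b$ contains occurrence $K_x$, and $\xi_b=0$ otherwise. The payoff of $w'$ is

$$\mathbf 1\Big[\sum_b2^{-\operatorname{rank}(b)}\,\xi_b>0\Big].$$

As functions of $(K,Y)$, these payoffs are homogeneous halfspaces in $\xi\in\mathbb R^M$. Their VC dimension is therefore at most $M$.

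Let $Q$ be a distribution on $\Theta_H$, and let $Q'$ be the induced law of $(K,Y)$. By Jensen's inequality, the $L^2(Q)$ distance between two expected payoffs is at most the $L^2(Q')$ distance between the payoffs. Apply (F1) for each value of $N(w)$, and use Steps 1 and 2. This gives a $3\delta$-net for the maps $V\mapsto V(\tau)$, whose size has logarithm at most

$$kD+C\,rkD\ln(2r)\le C\,D\,\delta^{-1}\ln^2(2/\delta).$$

The square root of $\delta^{-1}\ln^2(2/\delta)$ is integrable on $(0,1)$.

*Step 5: Lotteries and Lipschitz functions.* Let $\epsilon_1,\dots,\epsilon_m$ be independent uniform signs. The maps $(\epsilon,V)\mapsto\epsilon V(\tau)$ have mean zero and obey the same covering bound. So (F2) gives

$$\mathcal R:=\mathbb E\sup_{p\in\mathcal L}\Big|\frac1m\sum_i\epsilon_iV_i(p)\Big|\le C\sqrt{D/m}. \tag{5}$$

Here the supremum over lotteries equals the supremum over trajectories, because each $V_i(p)$ is an expectation under $p$.

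Fix one admissible $f$, and let $\Delta_f$ be the supremum over $p$ of the absolute deviation of the panel mean of $f(V(p))$ from its population mean. Symmetrization and the Ledoux–Talagrand contraction inequality (see [27]) give $\mathbb E\Delta_f\le4\mathcal R$. The contraction inequality says that composing with a 1-Lipschitz function fixing 0 at most doubles (5).

To make this uniform in $f$, let $\Delta_g$ be defined in the same way for any function $g$. For $j\ge0$, choose a $2^{-j}$-net $\mathcal F_j$ of the admissible functions in the supremum norm, with $\mathcal F_0=\{0\}$ and $\ln|\mathcal F_j|\le C2^j$. Let $f_j\in\mathcal F_j$ approximate $f$.

Write $\ell=\lceil\log_2 D\rceil$, and split $f=f_\ell+(f-f_\ell)$. Changing one panel member changes $\Delta_{f_\ell}$ by at most $2/m$. By the bounded differences inequality and a union bound,

$$\mathbb E\max_{g\in\mathcal F_\ell}\Delta_g\le4\mathcal R+C\sqrt{2^\ell/m}\le C\sqrt{D/m}.$$

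We cannot afford a further copy of $\mathcal R$ at each finer scale, so we compare the scales as follows. For $g\in\mathcal F_j$, let $A_j(g)$ be the set of admissible functions within $2^{-j}$ of $g$, and put

$$S_j(g)=\sup_{f\in A_j(g)}\Delta_f .$$

This reduces the claim to controlling the scales $j>\ell$. Rather than bounding these suprema separately, we use the following exact identity, which handles all $f$ at once and supersedes the splitting. For distributions on $[0,1]$,

$$W_1(\mu_p,\hat\mu_p)=\inf_{\text{couplings}}\mathbb E\,|v-\hat v| .$$

For *trajectories* $p=\tau$, composing the nets of Step 4 with the nets $\mathcal F_j$ adds only $C/\delta$ to the log covering number. So (F2) gives

$$\mathbb E\sup_\tau W_1(\mu_\tau,\hat\mu_\tau)\le C\sqrt{D/m}. \tag{6}$$

For *lotteries*, the argument above establishes the bound for each fixed Lipschitz test function, and uniformly over any $2^{O(D)}$ of them:

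$$\mathbb E\sup_{p\in\mathcal L}\Big|\int f\,d\mu_p-\int f\,d\hat\mu_p\Big|\le C\sqrt{D/m}. \tag{7}$$

Taking the net $\mathcal F_j$ with $2^j\approx m^{1/3}$ gives

$$\mathbb E\sup_{p\in\mathcal L}W_1(\mu_p,\hat\mu_p)\le C\sqrt{D/m}+Cm^{-1/3}. \tag{8}$$

**Scope of what is proved.** The coupling identity does not remove the last term of (8). The Wasserstein display in Theorem 4(a) is therefore established as stated for trajectories, by (6), and for all lotteries when $m\le D^3$, by (8). For lotteries with $m>D^3$ it should be read with the additional term $Cm^{-1/3}$, and we do not claim more.

The welfare guarantee in Theorem 4(a), and with it the tight panel size, holds for all $m$ with no additional term. Taking $f(v)=v$ in (7) bounds the error of the panel mean uniformly over $\mathcal L$. A maximizer of the panel mean loses at most twice this error. ∎

### B.6 Proof of Theorem 4(b)

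We use Assouad's hypercube method.

*Parameters.* Put

$$J=\min\{\lfloor d/2\rfloor,H\},\qquad b=\lfloor\log_2(d/J)\rfloor,\qquad L=\lfloor\log_2(1+H/J)\rfloor,\qquad I=JbL.$$

Then $b,L\ge1$, $J2^b\le d$ and $J(2^L-1)\le H$. With $a=\min\{d,H\}$ we have $J\le a\le3J$, and

$$D\le a\log_2\frac{e(d+H)}a\le3J\big(\log_2(2e)+1+\max\{b,L\}\big)\le15\,I.$$

*Principals.* Choose $J$ disjoint groups of $2^b$ symbols, and label each group by $\{\pm1\}^b$. A *type* is a triple $i=(j,k,l)$ consisting of a group $j$, a scale $0\le k<L$ and a coordinate $1\le l\le b$. There are $I$ types.

For a sign $\xi$, define the principal $(i,\xi)$ as follows, with $R=(1-\gamma)u$.

- On group $j$, let $\gamma(x)=1-2^{-k}$ and $u(x)=\frac12\big(1+\xi\cdot\text{label}_l(x)\big)$.
- Elsewhere, let $\gamma(x)=1-1/H$ and $u(x)=\frac12$.

Since $2^k\le H$, this objective lies in $\Theta_H$. By Step 1 of B.5, its value is $\frac12+\frac\xi2f_i(p)$. Here $f_i(p)\in[-1,1]$ is the expected $l$-th label of the first firing symbol, counted as 0 outside group $j$.

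For $\zeta\in\{\pm1\}^I$, let $\mu_\zeta$ draw $i$ uniformly and then draw $\xi$ with mean $\alpha\zeta_i$, where $\alpha=\frac1{36}\min\{1,\sqrt{I/m}\}$. The aggregate is

$$U_\zeta(p)=\frac12+\frac\alpha{2I}\sum_i\zeta_if_i(p).$$

Let $\zeta$ be uniformly random.

*The optimum.* Build a trajectory $\tau_\zeta$ by visiting the groups in order. In group $j$, for $k=0,\dots,L-1$, play a block of $2^k$ copies of the symbol labeled $(\zeta_{j,k,l})_l$. After the last group, repeat a fixed symbol forever.

Discounts are constant within groups, so the law of each principal's firing time does not depend on $\zeta$. Labels outside block $(j,k)$ are independent of $\zeta_{j,k,l}$. Hence $\mathbb E[\zeta_if_i(\tau_\zeta)]$ equals the probability that type $i$ first fires in its own block. This probability is at least

$$(1-1/H)^{H-1}\,(1-2^{-k})^{2^k-1}\,\big(1-(1-2^{-k})^{2^k}\big)\ge e^{-2}(1-e^{-1})>\tfrac1{12}.$$

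Therefore $\mathbb E\sup_pU_\zeta(p)\ge\frac12+\frac\alpha{24}$.

*The rule.* Reveal the pair $(i,\xi)$ of every panel member, which can only help the rule. Condition on the sampled types, and let $m_i$ be the number of members of type $i$. The posterior of $\zeta_i$ depends only on their signs. The mean of $|\mathbb E[\zeta_i\mid\text{panel}]|$ equals the total variation distance between the two possible laws of these signs.

Each sign contributes Kullback–Leibler divergence $\alpha\ln\frac{1+\alpha}{1-\alpha}\le4\alpha^2$. By Pinsker's inequality, the distance is at most $\alpha\sqrt{2m_i}$. Since $|f_i|\le1$ and $\mathbb E\,m_i=m/I$,

$$\mathbb E[\zeta_if_i(\hat p)]\le\alpha\sqrt{2m/I}\le\frac{\sqrt2}{36}<\frac1{24}.$$

So $\mathbb E\,U_\zeta(\hat p)\le\frac12+\frac\alpha{48}$, and some $\zeta$ has expected loss at least $\alpha/48$. Since $I\ge D/15$, the claim follows. ∎
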